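# Exact error rates for online gradient descent with fast-growing losses in reproducing kernel Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case generalization error rates of online gradient descent in reproducing kernel Hilbert spaces (RKHS) for convex losses of superquadratic growth. With high probability, the last iterate attains the best rate available to any estimator with values in the RKHS. Its best rate in expectation can be much slower, and we determine that rate too, over all deterministic step sizes and regularization parameters. For the $q$-norm $\varepsilon$-insensitive loss with $q>2$ and regularization error of order $\lambda^\beta$, the two exponents are $\beta/(\beta+\max\{1,(1-\beta)q/2\})$ and $\beta/\max\{1+\beta,q/2\}$. Upper and lower bounds match up to constant factors.

**Keywords and Phrases:** Online learning, reproducing kernel Hilbert space, superquadratic loss, last iterate, lower bounds, instability.

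**AMS Subject Classification Numbers:** 68Q32, 62G08, 62L20.

## 1 Introduction

Let $X$ be a compact metric space and $Y\subseteq[-1,1]$. Let $z_t=(x_t,y_t)$, $1\le t\le T$, be independent draws from a distribution $\rho$ on $X\times Y$. Fix a loss $V:Y\times\mathbb R\to\mathbb R_+$ that is convex in its second argument, with left derivative $V'$. The generalization error and its excess are

$$\mathcal E(f)=\int V(y,f(x))\,d\rho,\qquad \Delta(f)=\mathcal E(f)-\inf_{g\text{ measurable}}\mathcal E(g).$$

Let $K$ be a Mercer kernel with $K(x,x)\le1$ and RKHS $\mathcal H_K$, and write $K_x=K(x,\cdot)$. Online gradient descent produces the learning sequence

$$f_1=0,\qquad f_{t+1}=(1-\eta_t\lambda)f_t-\eta_tV'(y_t,f_t(x_t))K_{x_t}.\tag{1.1}$$

The parameters $\lambda\ge0$ and $\eta_t\ge0$ are deterministic, may depend on $T$, and satisfy $\eta_t\lambda\le1$. The difficulty of a problem is measured by its regularization error

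$$\mathcal D(\mu)=\min_{g\in\mathcal H_K}\Big\{\Delta(g)+\frac\mu2\|g\|_K^2\Big\}.$$

For $0<\beta\le1$, let $\mathcal P_\beta$ be the class of pairs $(K,\rho)$ with $\mathcal D(\mu)\le\mu^\beta$ for all $\mu>0$.

Pontil, Ying and Zhou [11] analyzed (1.1) for a class of losses that allows very fast growth. For $V(y,s)=(|y-s|-\varepsilon)_+^q$ with $q>2$, they obtained rates on $\mathcal P_\beta$ with exponent arbitrarily close to $\beta/(4q+2\beta-2)$. For least squares they observed that the online algorithm nearly matches offline Tikhonov regularization. Their work leaves two questions for fast-growing losses. What is the true rate of (1.1)? Can an offline kernel method do better?

We answer both. In probability, no estimator with values in $\mathcal H_K$ has a better worst-case rate than (1.1). In expectation, the algorithm meets an additional obstruction, which already appears for the Gaussian kernel with uniform inputs.

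Section 2 states the results. Section 3 proves the general upper and lower bounds, and Section 4 derives the rates.

## 2 Main results

The letters $c,C$ denote positive constants whose values may change. They depend only on the loss, on $\beta$, and on a kernel or step-size exponent when one has been fixed. We write $\asymp$ for equality up to such constants.

### 2.1 Learning sequence and loss functions

Assume that $V_0=\sup_yV(y,0)<\infty$. For a probability measure $\pi$ on $Y$, put $\phi_\pi(s)=\int V(y,s)\,d\pi(y)$.

**Definition 1.** Let $\Gamma:[1,\infty)\to(0,\infty)$ have $\Gamma(R)/R^2$ nondecreasing. The loss is *$\Gamma$-admissible* if there is $a>0$ such that, for all $R\ge1$, $|s|\le R$, $y$ and $\pi$,

$$|V'(y,s)|\le\frac{\Gamma(R)}R,\qquad \int V'(y,s)^2d\pi(y)\le a+\frac{\Gamma(R)}{R^2}\big(\phi_\pi(s)-\inf\phi_\pi\big).\tag{2.1}$$

The upper bounds need only this condition. Matching lower bounds require a description of the growth from below.

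**Definition 2.** The loss is *superquadratic with profile $\Lambda$* if the following hold.

1. We have $\pm1\in Y$ and $V(y,s)=\Lambda(-ys)$ for $y=\pm1$. The function $\Lambda$ is differentiable, is $C^2$ near zero, and satisfies $\Lambda'(0)>0$ and $\Lambda''(0)>0$.
2. For some $\alpha>0$, the ratio $\Lambda'(s)/s^{1+\alpha}$ is nondecreasing for large $s$. Also $\log\Lambda(s)=o(s^2)$ as $s\to\infty$.
3. The loss is $\Gamma$-admissible with $\Gamma(R)\le C\Lambda(CR)$.

The appendix verifies this definition for the fast-growing losses listed in [11]:

- $q$-norm $\varepsilon$-insensitive regression, $V(y,s)=(|y-s|-\varepsilon)_+^q$, with $Y=[-1,1]$, $q>2$ and $0\le\varepsilon<1$;
- the $q$-norm support vector machine, $V(y,s)=(1-ys)_+^q$, with $Y=\{\pm1\}$ and $q>2$;
- the exponential loss, $V(y,s)=e^{-ys}$, with $Y=\{\pm1\}$.

For $R\ge1$, we have $\Lambda(R)\asymp R^q$ in the first two cases and $\Lambda(R)=e^R$ in the third.

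The following bound on the learning sequence holds for every sample. It is also proved in the appendix.

**Proposition 1.** *Let $V$ be $\Gamma$-admissible, $\lambda=0$ and $C_0=3\max\{1,V_0,\Gamma(1)\}$. Suppose that numbers $B_t\ge1$ satisfy $B_t^2\ge C_0\sum_{j<t}\eta_j$ and $\eta_t\Gamma(B_t)\le B_t^2$ for $t\le T$. Then*

$$\|f_t\|_K^2\le C_0\sum_{j<t}\eta_j\qquad(t\le T+1).$$

### 2.2 Error bounds and generalization error rates

Our optimal rates are attained with the parameters

$$\lambda=0,\qquad\eta_t=\eta\Big(1-\frac t{T+1}\Big).\tag{2.2}$$

The algorithm uses no projection, truncation or averaging.

**Theorem 1.** *Let $V$ be $\Gamma$-admissible, $R\ge1$, $0<\delta<1$ and $L=\log(e/\delta)$. Suppose that $\|g\|_K\le R$ and*

$$\zeta\ge\max\Big\{\Delta(g),\ 10R\sqrt{\frac{aL}T},\ \frac{10\,\Gamma(5R)L}T\Big\}.$$

*Use (2.2) with $\eta=R^2/((T+1)\zeta)$. Then, with probability at least $1-\delta$,*

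$$\Delta(f_{T+1})\le5\zeta\qquad\text{and}\qquad\max_{t\le T+1}\|f_t\|_K\le5R.$$

Thus the growth of the loss enters only at order $1/T$. The next theorem shows that both terms involving $T$ are needed.

A *smooth kernel* will mean a kernel $K(x,x')=k(x-x')$ on $X=[-1,1]$ with

$$k(u)=\int_{[0,\infty)}\cos(\omega u)\,d\nu(\omega),$$

where $\nu$ is a probability measure with finite second moment that is not a point mass. Gaussian kernels are examples.

A *span estimator* is any estimator, possibly randomized, whose output lies in the span of $K_{x_1},\dots,K_{x_T}$. This includes Tikhonov regularization. It also includes (1.1) and its variants with adaptive steps, momentum, averaging or several passes.

Let $\mathcal Q(R,H)$ be the class of pairs $(K,\rho)$ such that $\Delta(0)\le H$ and $\Delta(g)=0$ for some $g$ with $\|g\|_K\le R$.

**Theorem 2.** *Let $V$ be superquadratic, $R\ge1$ and $0<H\le1$.*

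*(a) There is a kernel $K$ such that, for every estimator $\hat f$, some $(K,\rho)\in\mathcal Q(R,H)$ satisfies*

$$\mathrm{Prob}\big\{\Delta(\hat f)\ge c\min\{H,R/\sqrt T\}\big\}\ge1/8.$$

*(b) For every smooth kernel $K$ and every span estimator $\hat f$, some $(K,\rho)\in\mathcal Q(R,H)$ satisfies*

$$\mathrm{Prob}\big\{\Delta(\hat f)\ge c\min\{H,\Lambda(cR)/T\}\big\}\ge1/4.$$

*For $k(u)=(1+\cos u)/2$, this holds for every estimator with values in $\mathcal H_K$.*

The expected error of (1.1) is governed by the radius $R_T>0$ at which the loss equals the sample size:

$$\Lambda(R_T)=T.$$

Call a distribution on $[-1,1]\times Y$ *noisy* if there is $c_\rho>0$ with $\rho(I\times\{y\})\ge c_\rho|I|$ for all Borel sets $I$ and $y=\pm1$.

**Theorem 3.** *Let $V$ be superquadratic and $K$ smooth. There is a constant $A\ge2$ with the following property. If $\rho$ is noisy, $T\ge T_0(V,K,c_\rho)$, and*

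$$\lambda\le\frac1{AR_T^2},\qquad\sum_{t\le T}\min\{\eta_t,1\}\ge AR_T^2,\tag{2.3}$$

*then $\mathbb E\,\mathcal E(f_{T+1})\ge\exp(\exp(cR_T^2))$.*

These bounds lead to our main result. Let $\tau_T>0$ be the solution of $\Lambda(\tau^{-(1-\beta)/2})=T\tau^\beta$, and put

$$r_T=T^{-\frac\beta{1+\beta}}+\tau_T^\beta,\qquad \bar r_T=T^{-\frac\beta{1+\beta}}+R_T^{-2\beta}.$$

**Theorem 4.** *Let $V$ be superquadratic, $0<\beta\le1$ and $T$ sufficiently large.*

*(a) For each $0<\delta<1$, there is a choice of $\eta$ in (2.2) such that, for every pair in $\mathcal P_\beta$,*

$$\mathrm{Prob}\{\Delta(f_{T+1})\le Cr_T\log(e/\delta)\}\ge1-\delta.$$

*Conversely, for every estimator with values in $\mathcal H_K$, some pair in $\mathcal P_\beta$ satisfies $\mathrm{Prob}\{\Delta(\hat f)\ge cr_T\}\ge1/8$.*

*(b) With the infimum taken over all parameters allowed in (1.1),*

$$\inf_{\lambda,\eta_1,\dots,\eta_T}\ \sup_{(K,\rho)\in\mathcal P_\beta}\mathbb E\,\Delta(f_{T+1})\asymp\bar r_T.$$

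**Example 1.** For the $q$-norm $\varepsilon$-insensitive loss and the $q$-norm support vector machine with $q>2$,

$$r_T\asymp T^{-\frac\beta{\beta+\max\{1,\,(1-\beta)q/2\}}},\qquad\bar r_T\asymp T^{-\frac\beta{\max\{1+\beta,\,q/2\}}}.\tag{2.4}$$

The least-squares exponent $\beta/(1+\beta)$ is therefore attained in probability exactly when $(1-\beta)q\le2$. It is attained in expectation exactly when $q\le2+2\beta$. For regression with $q=4$ and $\beta=1$, both exponents are $1/2$, compared with nearly $1/16$ in [11].

When $(1-\beta)q\ge2$, the lower bound $r_T$ for span estimators holds for each fixed smooth kernel. Fast eigenvalue decay does not improve it.

**Example 2.** For the exponential loss,

$$r_T\asymp\begin{cases}(\log T)^{-\frac{2\beta}{1-\beta}},&\beta<1,\\ T^{-1/2},&\beta=1,\end{cases}\qquad\qquad\bar r_T\asymp(\log T)^{-2\beta}.$$

We also locate the consistency threshold for polynomially decaying step sizes.

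**Corollary 1.** *Take the $q$-norm $\varepsilon$-insensitive loss with $q>2$, and let $\lambda=0$ and $\eta_t=\eta_1t^{-\theta}$.*

*(a) If $1-2/q<\theta<1$ and $\eta_1>0$ is small enough, then $\mathbb E\,\mathcal E(f_t)\to\inf_{\mathcal H_K}\mathcal E$ for every $(K,\rho)$.*

*(b) If $0\le\theta<1-2/q$, the kernel is Gaussian and $\rho$ is noisy, then $\mathcal E(f_t)\to\infty$ with positive probability, for every $\eta_1>0$.*

In particular, for $q>4$ the conditions $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$ do not ensure convergence without regularization, however small the first step is.

Theorem 3 rests on rare samples. The next result shows that divergence has constant probability once the step size exceeds a fixed multiple of $1/(T\tau_T)$. When $(1-\beta)q\ge2$, this is the order of the step size in Theorem 4(a).

**Proposition 2.** *Take the loss of Corollary 1, $\lambda=0$ and $0<\beta<1$. There is $A'>0$ such that the following holds for large $T$. Let $\eta\ge A'/(T\tau_T)$. Suppose that $\eta\le\eta_t\le1$ for $t\le T/2$, and that $\eta_t\ge\eta/T^2$ for $T/2<t\le T$. Then, for some pair in $\mathcal P_\beta$, with probability at least $1/40$ we have $|f_{T+1}|\ge2^{T/7}$ on a set of input probability at least $1/2$.*

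Modified algorithms can avoid the two obstructions. Replace the output by zero when its norm exceeds $5R$, and take $\delta=1/T$ in Theorem 1. This gives expected error $O(r_T\log T)$. For regression, one may instead extend $V(y,\cdot)$ affinely outside $[-1,1]$ and truncate the output to that interval. The new loss is Lipschitz and lies between the loss of the truncated prediction and $V$, so Theorem 1 gives the rate $T^{-\beta/(1+\beta)}$. That predictor need not belong to $\mathcal H_K$.

### 2.3 Related work

Algorithm (1.1) with $\lambda>0$ was analyzed in [11, 14]. Condition (2.1) is a local version of inequality (4.3) in [11], with the excess conditional risk in place of the loss. For $\lambda=0$, the papers [7, 15] assume a globally Hölder continuous derivative, which excludes $q>2$. Lin and Zhou [10] allow polynomial growth and reach the offline rates, up to a logarithm, when $q\le2$. For $q>2$, the analyses known to us [9, 10] require steps decaying at least as fast as $t^{-(q-1)/q}$, which limits the online exponent to $\beta/q$. Bai, Christmann and Shi [2] obtain optimal rates for locally smooth losses with a different algorithm, which projects onto a fixed ball. We know of no earlier determination of either exponent in (2.4).

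For least squares, bounds of the form $R/\sqrt T+R^2/T$ appear in [12, 13]. Theorems 1 and 2 give their counterpart for faster growth. Theorem 2(a) is a standard Assouad argument, included for completeness.

Instability of explicit gradient steps on fast-growing functions is well known, and implicit or tamed updates have been proposed as remedies [1, 5]. Hutzenthaler, Jentzen and Kloeden [6] showed that rare trajectories of doubly exponential size destroy the moments of Euler's method. Theorem 3 uses their idea. Here the labels are bounded, so the additional task is to find how far they can drive the iterates. This is what produces the threshold $R_T^2$.

Lemma 1 is a form of the last-iterate argument of Zamani and Glineur [16]. The auxiliary sequence in Lemma 2 is due to Defazio, Cutkosky, Mehta and Mishchenko [4]. Confining stochastic iterates by a stopping argument is used in [3, 8].

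Our optimal step sizes require knowledge of $T$ and $\beta$. We do not settle the boundary case $\theta=1-2/q$ of Corollary 1.

## 3 Proofs of Theorems 1, 2 and 3

For the upper bounds, let $\lambda=0$ and draw an extra sample $z_{T+1}$, used only in the analysis. Write $\mathbb E_t$ for expectation given $z_1,\dots,z_{t-1}$, and put

$$G_t=V'(y_t,f_t(x_t))K_{x_t},\qquad v_t=\mathbb E_t\|G_t\|_K^2,\qquad\Delta_t=\Delta(f_t).$$

Then $\mathbb E_tG_t$ is a subgradient of $\Delta$ at $f_t$. Integrating (2.1) over $x$ gives, for $R\ge1$,

$$\|f_t\|_K\le R\quad\Longrightarrow\quad\|G_t\|_K\le\frac{\Gamma(R)}R,\qquad v_t\le a+\frac{\Gamma(R)}{R^2}\Delta_t.\tag{3.1}$$

Given $g\in\mathcal H_K$, set $f_0=g$ and $\Delta_0=\Delta(g)$.

**Lemma 1.** *If $0\le\gamma_0\le\dots\le\gamma_{t-1}$, then*

$$\Big\langle\mathbb E_tG_t,\sum_{j=0}^{t-1}\gamma_j(f_{j+1}-f_j)\Big\rangle_K\ge\sum_{j=0}^{t-1}\gamma_j(\Delta_{j+1}-\Delta_j).$$

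*Proof.* Put $\gamma_{-1}=0$. The two sums equal $\sum_j(\gamma_j-\gamma_{j-1})(f_t-f_j)$ and $\sum_j(\gamma_j-\gamma_{j-1})(\Delta_t-\Delta_j)$. Apply the subgradient inequality to each term. □

For the schedule (2.2), let $n=T+1$, $w_1=0$ and $P_0=0$. For $1\le t\le n$ define

$$w_{t+1}=w_t-\eta G_t,\qquad(n-t+1)P_t=n\Delta_t+(n-t)P_{t-1},$$

$$U_t=\|w_{t+1}-g\|_K^2-\|w_t-g\|_K^2=\eta^2\|G_t\|_K^2-2\eta\langle G_t,w_t-g\rangle_K.$$

**Lemma 2.** *For $1\le m\le n$, the following hold.*

*(a) The function $f_m$ is a convex combination of $w_1,\dots,w_m$.*

*(b) We have $P_m\ge0$ and $P_n=n\Delta_n$. The sum $\sum_{t=1}^m\Delta_t$ is a combination of $P_1,\dots,P_m$ with nonnegative deterministic weights of total at most $2$.*

*(c) We have*

$$\|w_{m+1}-g\|_K^2+2\eta P_m\le\|g\|_K^2+2\eta n\Delta(g)+\eta^2\sum_{t=1}^mv_t+\sum_{t=1}^m(U_t-\mathbb E_tU_t).$$

*Proof.* Since $f_{t+1}-f_t=\frac{n-t}n(w_{t+1}-w_t)$, induction gives

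$$f_t=\frac1n\sum_{j=1}^tw_j+\frac{n-t}nw_t,$$

which proves (a).

The first two claims in (b) follow directly from the recursion for $P_t$. Summing that recursion gives

$$\sum_{t=1}^m\Delta_t=\frac{n-m+1}nP_m+\frac2n\sum_{t<m}P_t,$$

which proves the third.

For (c), put $Q_t=P_t-P_{t-1}$. The recursion reads $\Delta_t=\frac1n\sum_{j=1}^tQ_j+\frac{n-t}nQ_t$. Hence $Q_1=\Delta_1$ and $\Delta_{t+1}-\Delta_t=\frac{n-t}n(Q_{t+1}-Q_t)$. Lemma 1 with $\gamma_j=n/(n-j)$ now gives

$$\langle\mathbb E_tG_t,w_t-g\rangle_K\ge Q_t-\Delta(g).$$

Thus $\mathbb E_tU_t\le\eta^2v_t-2\eta Q_t+2\eta\Delta(g)$. Sum over $t\le m$. □

*Proof of Theorem 1.* Let $I_t$ be the indicator of the event that $\|w_j-g\|_K\le4R$ for all $j\le t$. It is determined by $z_1,\dots,z_{t-1}$, and $I_1=1$. If $I_t=1$, then $\|f_t\|_K\le5R$ by Lemma 2(a). By (3.1) and the choice of $\eta$,

$$\eta\|G_t\|_K\le\frac R{50L},\qquad|U_t|\le9R\eta\|G_t\|_K\le\frac{R^2}L.$$

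Put $W_t=LI_tU_t/R^2$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the process

$$\exp\sum_{t=1}^m\big(W_t-\mathbb E_tW_t-\mathbb E_tW_t^2\big)$$

is a nonnegative supermartingale starting at $1$. By the maximal inequality, with probability at least $1-\delta$ it never exceeds $e^L$. We work on this event. Whenever $I_m=1$,

$$\sum_{t=1}^m(U_t-\mathbb E_tU_t)\le R^2+81L\eta^2\sum_{t=1}^mv_t.$$

The assumptions on $\zeta$ give

$$82L\eta^2an\le R^2,\qquad82L\eta\,\frac{\Gamma(5R)}{25R^2}\le\frac12.$$

Let $P_m^*=\max_{t\le m}P_t$. Combining these bounds with (3.1) and Lemma 2(b),(c), we find that $I_m=1$ implies

$$\|w_{m+1}-g\|_K^2+2\eta P_m\le5R^2+\eta P_m^*.$$

The same inequality then holds at all earlier times, so $\eta P_m^*\le5R^2$. It follows that $\|w_{m+1}-g\|_K^2\le10R^2$, and hence $I_{m+1}=1$. By induction $I_n=1$, and

$$\Delta_n=P_n/n\le5R^2/(\eta n)=5\zeta.\qquad\square$$

We next collect the facts needed for the lower bounds. Choose $s_0\in(0,1)$ and $b\ge1$ so that $1/b\le\Lambda',\Lambda''\le b$ on $[-s_0,s_0]$. Let $\pi_h$ be the law on $\{\pm1\}$ with mean $h$, and write $\phi_h=\phi_{\pi_h}$.

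We have $\phi_h'(0)=-h\Lambda'(0)$, and $1/b\le\phi_h''\le b$ on $[-s_0,s_0]$. So for $0<h\le h_0:=s_0/(2b^2)$, the minimizer $s_h$ of $\phi_h$ lies in $[h/b^2,b^2h]$, and

$$\phi_h(0)-\phi_h(s_h)\le Ch^2,\qquad\phi_h(s)-\phi_h(s_h)\ge ch^2\quad\text{for }s\le s_h/2.\tag{3.2}$$

The corresponding facts for $-h$ follow from $\phi_{-h}(s)=\phi_h(-s)$.

For a smooth kernel, let $k_2=\int\omega^2d\nu=-k''(0)>0$. Fix $x_0\in(0,1)$ so small that $k'(x_0)<0$, that $\vartheta:=k(x_0)\in(0,1)$, and that $\cos(\omega x_0)$ is not $\nu$-almost surely constant. There is $c_1>0$ such that, for small $u>0$,

$$0<1-k(u)\le k_2u^2/2,\qquad k(x_0-u)-k(x_0+u)\ge c_1u.\tag{3.3}$$

Also, $k$ is Lipschitz with constant $\sqrt{k_2}$.

*Proof of Theorem 2.* (a) Put $H'=\min\{H,R/\sqrt T\}$, $m=\lceil TH'\rceil$ and $h^2=c'H'$, where $c'$ is a small constant. Take the identity kernel on $m$ equally likely points. For $\sigma\in\{\pm1\}^m$, give point $i$ the label law $\pi_{\sigma_ih}$. The optimal predictor has squared norm

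$$ms_h^2\le Cc'(TH'^2+H')\le R^2,$$

and $\Delta(0)\le H$ by (3.2).

Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $3Th^2/m\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence, for uniformly random $\sigma$, each event $\{\sigma_i\hat f(i)\le0\}$ has probability at least $1/4$. For some $\sigma$, therefore, at least $m/8$ of these events occur with probability at least $1/8$. Now apply (3.2).

(b) Use the feature map $x\mapsto(\cos\omega x,\sin\omega x)\in L^2(\nu)^2$. As $d\to0$, the vectors

$$\frac{K_d+K_{-d}}2,\qquad\frac{K_d-K_{-d}}{2d},\qquad K_{x_0}$$

converge to $(1,0)$, $(0,\omega)$ and $(\cos\omega x_0,\sin\omega x_0)$. These limits are linearly independent. Consequently there is $C_1$ such that, for small $d$ and any $s>0$, some $g\in\mathcal H_K$ satisfies

$$g(\pm d)=\pm s,\qquad g(x_0)=0,\qquad\|g\|_K\le C_1s/d.$$

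By reflection, the same holds with $-x_0$ in place of $x_0$.

Take $h^2=c'H$ and $d=C_1s_h/R$. Since $R\ge1$, a small $c'$ makes $d$ as small as required. Define two distributions $\rho^+$ and $\rho^-$ as follows. Each puts mass $\frac12(1-\frac1{2T})$ at $d$ and at $-d$, with label laws $\pi_h$ and $\pi_{-h}$ respectively. The distribution $\rho^\pm$ puts the remaining mass $1/(2T)$ at $\pm x_0$, with label law $\pi_0$. Both pairs $(K,\rho^\pm)$ belong to $\mathcal Q(R,H)$.

With probability at least $1/2$, the sample misses the third atom. Conditional on this event, its law is the same under $\rho^+$ and $\rho^-$. Moreover, the odd part of a span estimator is then a multiple of $K_d-K_{-d}$. For the kernel $(1+\cos u)/2$ this is true of every function in $\mathcal H_K$, because the odd subspace is spanned by $\sin x$.

If $\hat f(d)-\hat f(-d)\le s_h$, then (3.2) gives $\Delta(\hat f)\ge cH$ under both distributions. Otherwise (3.3) gives

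$$\hat f(x_0)-\hat f(-x_0)\ge\frac{k(x_0-d)-k(x_0+d)}{1-k(2d)}\,s_h\ge\frac{c_1s_h}{2k_2d}=2c''R$$

for a constant $c''>0$. So $|\hat f|\ge c''R$ at one of the points $\pm x_0$.

The function $\phi_0$ has its unique minimum at zero, and $\phi_0(s)\ge\Lambda(|s|)/2$. Hence $\phi_0(s)-\phi_0(0)\ge c\Lambda(|s|)$ for $|s|\ge c''$. Thus $\Delta(\hat f)\ge c\Lambda(c''R)/T$ under one of the two distributions.

In either case the asserted error occurs for at least one sign. For one fixed sign it therefore has conditional probability at least $1/2$. □

*Proof of Theorem 3.* Write $R=R_T$. Definition 2 gives $R\le C\sqrt T$ and $R^2/\log T\to\infty$. Write the update as

$$f_{t+1}=(1-\eta_t\lambda)f_t+\xi_tK_{x_t},$$

so that $\xi_t=\eta_ty_t\Lambda'(-y_tf_t(x_t))$ when $y_t=\pm1$.

At each step we shall prescribe a set of values for $z_t$. The set depends on the past and has $\rho$-measure at least $c_\rho T^{-2}$. The event $\Omega$ that all prescriptions are met then has probability at least $(c_\rho T^{-2})^T$. We choose a large constant $M\ge e$, then a large $A$, and finally a large $T$.

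*First phase: reaching height $MR$.* This phase lasts while $\|f_t\|_\infty<MR$. Put

$$d=\frac{c_1s_0}{4k_2MR},\qquad m^*=\frac{4MR}{c_1d}.$$

Then $k_2d^2m^*=s_0$ and $m^*\le CM^2R^2$. We prescribe

$$y_t=\pm1,\qquad y_tx_t\in[d/2,d],\qquad y_tf_t(x_t)\le s_0.\tag{3.4}$$

If the earlier samples obey (3.4), then $f_t=\sum_{j<t}a_{j,t}y_jK_{x_j}$ with $a_{j,t}\ge0$. Put $m_t=\sum_ja_{j,t}$. We have

$$f_t(u)-f_t(-u)=\sum_{j<t}a_{j,t}\big[k(u-|x_j|)-k(u+|x_j|)\big].$$

Taking $u=x_0$ and using (3.3) gives $2MR>c_1dm_t/2$, so $m_t<m^*$.

For $u\in[d/2,d]$, the same identity gives $f_t(u)-f_t(-u)\le2k_2d^2m^*=2s_0$. Hence at least one of $(u,1)$ and $(-u,-1)$ satisfies (3.4). The prescribed set therefore has measure at least $c_\rho d/2\ge c_\rho T^{-2}$.

For large $A$ we have $\lambda m^*\le1/(2b)$, and so

$$m_{t+1}\ge(1-\eta_t\lambda)m_t+\eta_t/b\ge m_t+\eta_t/(2b).$$

The first phase thus uses at most $2bm^*+1$ of the sum in (2.3).

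Call step $t$ *long* if $\eta_t\ge R^2/T$, and *short* otherwise. Short steps have total size at most $R^2$. For large $A$, it follows that the first phase ends with at least $R^2$ long steps remaining.

*Second phase: amplification.* Let $N_t=\max_{j\le t}\|f_j\|_\infty$, which is now at least $MR$. Since $K(x,x)=1$, we have $|\xi_j|\le2N_t$ for $j<t$. Hence $f_t$ is Lipschitz with constant $2\sqrt{k_2}\,TN_t$.

Put $c_2=(1-\vartheta)/16$. We maintain the invariant

$$\|f_t\|_\infty\ge2c_2N_t.\tag{3.5}$$

It holds whenever $\|f_t\|_\infty$ sets a record, and in particular at the start of this phase. For large $T$ it implies that $|f_t|\ge c_2N_t$ within distance $T^{-2}$ of a maximizer of $|f_t|$.

At a long step, prescribe $x_t$ in this neighborhood and $y_t=-\operatorname{sign}f_t(x_t)$. Convexity gives $\Lambda'(R)\ge(T-\Lambda(0))/R\ge T/(2R)$. By Definition 2, for large $M$,

$$|\xi_t|\ge\frac R2\Big(\frac{c_2N_t}R\Big)^{1+\alpha},\qquad\|f_{t+1}\|_\infty\ge|\xi_t|-N_t\ge R\Big(\frac{N_t}R\Big)^{1+\alpha/2}.\tag{3.6}$$

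Every long step therefore sets a new record.

For a short step, let $r$ be the time at which the current record $N$ was set. Choose $x'$ with $|f_r(x')|=N$ and $x''\in X$ with $|x'-x''|=x_0$. Consider the functionals

$$\ell_1(f)=f(x')-\vartheta f(x''),\qquad\ell_2(f)=f(x'')-\vartheta f(x').$$

They vanish on $K_{x''}$ and $K_{x'}$ respectively, and $(\ell_1+\vartheta\ell_2)(f)=(1-\vartheta^2)f(x')$. One of them, say $\ell$, thus satisfies $|\ell(f_r)|\ge(1-\vartheta)N$. Let $\bar x\in\{x',x''\}$ be the point with $\ell(K_{\bar x})=0$. Keep these choices until the next record, and prescribe $|x_t-\bar x|\le T^{-2}$ and $y_t=1$.

If step $t$ sets no record, then steps $r,\dots,t$ are all short. Their shrinkage factors have product at least $1-\lambda R^2\ge1/2$. Each of their added terms changes $\ell$ by at most $4\sqrt{k_2}\,NT^{-2}$. Therefore

$$2\|f_{t+1}\|_\infty\ge|\ell(f_{t+1})|\ge\frac{(1-\vartheta)N}2-\frac{4\sqrt{k_2}\,N}T\ge4c_2N.$$

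This proves (3.5) at time $t+1$.

*Conclusion.* On $\Omega$, iterating (3.6) gives $N_{T+1}\ge\exp((1+\alpha/2)^{R^2})$. By (3.5) and the noise assumption,

$$\mathcal E(f_{T+1})\ge c_\rho T^{-2}\Lambda(c_2N_{T+1})\ge c\,c_\rho T^{-2}N_{T+1}.$$

Hence

$$\mathbb E\,\mathcal E(f_{T+1})\ge c\,(c_\rho T^{-2})^{T+1}\exp\big((1+\alpha/2)^{R^2}\big).$$

The theorem follows because $R^2/\log T\to\infty$. □

## 4 Error rates

### 4.1 Exact rates for superquadratic losses

Comparing with zero and with an optimal predictor gives $\mathcal D(\mu)\le\min\{H,\mu R^2\}$ on $\mathcal Q(R,H)$. Therefore

$$H^{1-\beta}R^{2\beta}\le1\quad\Longrightarrow\quad\mathcal Q(R,H)\subseteq\mathcal P_\beta.\tag{4.1}$$

The next lemma will show that parameters violating (2.3) leave a large bias.

**Lemma 3.** *Let $y_t$ be independent with law $\pi_h$, where $0<h\le h_0$. Let $\mu_t\in[0,1]$ and $\gamma_t\ge0$ be deterministic. Starting from $u_1=\sigma_1=0$, define*

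$$u_{t+1}=(1-\mu_t)u_t-\gamma_tV'(y_t,u_t),\qquad\sigma_{t+1}=(1-\mu_t)\sigma_t+\gamma_t.$$

*If $\sigma_t\le c_0:=s_0/(4b^3)$ for all $t\le T+1$, then $\mathbb E\phi_h(u_{T+1})-\phi_h(s_h)\ge ch^2$.*

*Proof.* Let $u_t'$ follow the same recursion with labels of law $\pi_0$. Couple the labels so that they differ with probability $h/2$, independently at each step. Induction gives $|u_t|,|u_t'|\le b\sigma_t\le s_0$. Consequently $e_t=\mathbb E|u_t-u_t'|$ satisfies

$$e_{t+1}\le(1-\mu_t)e_t+\gamma_tb(e_t+h).$$

Since $2bc_0\le1$, a second induction gives $e_t\le2bh\sigma_t$. By symmetry $\mathbb Eu_{T+1}'=0$, so $\mathbb Eu_{T+1}\le2bc_0h\le s_h/2$. Apply Jensen's inequality and (3.2). □

*Proof of Theorem 4.* (a) Let $\mu=\max\{T^{-1/(1+\beta)},M\tau_T\}$ for a large constant $M$, and put $R=\sqrt2\,\mu^{-(1-\beta)/2}$. For large $T$ we have $\mu\le1$, so $R\ge1$. The minimizer $g$ in $\mathcal D(\mu)$ satisfies $\|g\|_K\le R$ and $\Delta(g)\le\mu^\beta$. Also $R/\sqrt T\le\sqrt2\,\mu^\beta$.

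If $\beta<1$ and $M$ is large enough, then

$$\Gamma(5R)\le C\Lambda(\tau_T^{-(1-\beta)/2})=CT\tau_T^\beta.$$

If $\beta=1$, then $\Gamma(5R)$ is a constant. In both cases Theorem 1 applies with $\zeta=CL\mu^\beta$, and $\mu^\beta\asymp r_T$.

For the converse, take $H=\mu^\beta$ and $R=\mu^{-(1-\beta)/2}$, as (4.1) permits for any $\mu\le1$. With $\mu=T^{-1/(1+\beta)}$, Theorem 2(a) gives the lower bound $cT^{-\beta/(1+\beta)}$. This suffices when $\beta=1$. When $\beta<1$, take $\mu=\tau_T/M$ with $M$ large. Then $\Lambda(cR)\ge T\tau_T^\beta$, and Theorem 2(b) gives the lower bound $c\tau_T^\beta$.

(b) *Upper bound.* By convexity, $\Lambda(uR_T)\le\Lambda(0)+uT$ for $0\le u\le1$. Hence $\Gamma(c'R_T)\le T$ for a small constant $c'$ and large $T$. In (2.2), take

$$\eta=\frac{B^2}{C_0n},\qquad B=\min\{T^{1/(2+2\beta)},c'R_T\},\qquad n=T+1.$$

Then $\eta\Gamma(B)/B^2\le1/2$, and Proposition 1 gives $\|f_t\|_K\le B$ for every sample. Take expectations in Lemma 2(c), and use (3.1) and Lemma 2(b). With $P^*=\max_{m\le n}\mathbb EP_m$, we obtain

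$$2\eta P^*\le\|g\|_K^2+2\eta n\Delta(g)+a\eta^2n+\eta P^*.$$

Minimizing over $g$ gives

$$\mathbb E\,\Delta(f_{T+1})\le2\mathcal D\Big(\frac1{\eta n}\Big)+a\eta\le C\Big(B^{-2\beta}+\frac{B^2}T\Big)\le C\bar r_T.$$

*Lower bound.* The term $T^{-\beta/(1+\beta)}$ follows from part (a). It remains to obtain $cS^{-\beta}$, where $S=AR_T^2$ and $A$ is the constant of Theorem 3 for a fixed Gaussian kernel.

If (2.3) holds, use that kernel with uniform inputs and label law $\pi_0$. Then $\mathcal D\equiv0$, and Theorem 3 applies.

If (2.3) fails, give every input the label law $\pi_h$, where $h^2=c''S^{-\beta}$ and $c''$ is small. There are two cases.

- Suppose that $\lambda>1/S$. Take a single input $x$ with $K(x,x)=c_0/S$. The values $f_t(x)$ follow the recursion of Lemma 3, with $\mu_t=\eta_t\lambda$ and $\gamma_t=c_0\eta_t/S$. Since $\gamma_t\le c_0\mu_t$, we have $\sigma_t\le c_0$.
- Suppose that $\sum_t\min\{\eta_t,1\}<S$. Take the identity kernel on $\lceil2S/c_0\rceil$ equally likely points. For each point $i$, Markov's inequality shows that $\sum_{t:x_t=i}\min\{\eta_t,1\}\le c_0$ with probability at least $1/2$. As $c_0<1$, this event implies $\sum_{t:x_t=i}\eta_t\le c_0$. Conditional on such inputs, Lemma 3 applies to $f_t(i)$, with $\mu_t=\eta_t\lambda$ and $\gamma_t=\eta_t\mathbf 1\{x_t=i\}$.

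In both cases $\mathbb E\,\Delta(f_{T+1})\ge ch^2$. Moreover $\Delta(0)\le Ch^2$, and the optimal predictor has squared norm at most $CSh^2$. Hence $\mathcal D(\mu)\le Ch^2(S\mu)^\beta\le\mu^\beta$ when $c''$ is small, so the pair belongs to $\mathcal P_\beta$. □

### 4.2 Example 1: $q$-norm losses

*Proof of Example 1.* Since $\Lambda(R)\asymp R^q$, we have $R_T\asymp T^{1/q}$ and $\tau_T\asymp T^{-1/(\beta+(1-\beta)q/2)}$. Substitution gives (2.4). □

*Proof of Corollary 1.* (a) Put $\kappa=\theta-(1-\theta)(q-2)/2>0$. Proposition 1 applies with $B_t^2=Ct^{1-\theta}$ when $\eta_1$ is small. By (3.1),

$$\eta_tv_t\le Ct^{-\kappa}(1+\Delta_t).$$

Fix $n$. Let $\gamma_j=(\sum_{i=j+1}^n\eta_i)^{-1}$ for $0\le j<n$, let $\gamma_n=\gamma_{n-1}$, and put $Z_t=\sum_{j=0}^{t-1}\gamma_j(f_{j+1}-f_j)$. Multiplying the inequality of Lemma 1 by $\eta_t$ and summing gives

$$\sum_{t=1}^n\eta_t\langle\mathbb E_tG_t,Z_t\rangle_K\ge\Delta_n-\Delta(g).$$

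We have $Z_1=-\gamma_0g$ and $Z_{t+1}=Z_t-\gamma_t\eta_tG_t$. Since $\gamma_{t-1}\le\gamma_t$,

$$2\eta_t\langle G_t,Z_t\rangle_K\le\frac{\|Z_t\|_K^2}{\gamma_{t-1}}-\frac{\|Z_{t+1}\|_K^2}{\gamma_t}+\gamma_t\eta_t^2\|G_t\|_K^2.$$

Consequently

$$\mathbb E\Delta_n\le\Delta(g)+\frac{\gamma_0}2\|g\|_K^2+C\Big(1+\max_{1\le t\le n}\mathbb E\Delta_t\Big)\sum_{t=1}^n\gamma_t\eta_tt^{-\kappa}.$$

Splitting the last sum at $n/2$ bounds it by

$$Cn^{\theta-1}\sum_{t=1}^nt^{-\theta-\kappa}+Cn^{-\kappa}\log(en),$$

which tends to zero. Also $\gamma_0\to0$. Taking $g=0$ shows that $\mathbb E\Delta_n$ is bounded. It follows that $\limsup_n\mathbb E\Delta_n\le\Delta(g)$ for every $g\in\mathcal H_K$.

(b) For large $T$, condition (2.3) holds and every step up to time $T$ is long. Work on the event $\Omega$ from the proof of Theorem 3.

Let $k_0=\min_{x,x'}K(x,x')>0$. Choose $M_1\ge3/k_0$ with $(M_1-1)^{q-2}\ge2$. By (3.6), if $T$ is large enough, the following hold at $t=T$:

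$$|\xi_t|\ge M_1\|f_t\|_\infty,\qquad\|f_{t+1}\|_\infty\ge\frac8{k_0},\qquad\eta_{t+1}\|f_{t+1}\|_\infty^{q-2}\ge M_1\Big(\frac4{k_0}\Big)^{q-1}.\tag{4.2}$$

The first inequality implies

$$\min_x|f_{t+1}(x)|\ge k_0|\xi_t|-\|f_t\|_\infty\ge\frac{k_0}2\|f_{t+1}\|_\infty.$$

Whatever the next sample is, we therefore have

$$|\xi_{t+1}|\ge\eta_{t+1}\big(k_0\|f_{t+1}\|_\infty/4\big)^{q-1}\ge M_1\|f_{t+1}\|_\infty.$$

The supremum norm then grows by a factor of at least $M_1-1$, while the step size shrinks by a factor of at most $2$. So (4.2) persists for all $t\ge T$. Hence $\min_x|f_t(x)|\to\infty$ on $\Omega$, which has positive probability. □

*Proof of Proposition 2.* Write $\tau=\tau_T$ and $R=\tau^{-(1-\beta)/2}$. Then $R^q\asymp T\tau^\beta\to\infty$ and $\eta R^{q-2}\ge cA'$. Take the linear kernel on the three points

$$p_1=(1/R,0,0),\qquad p_2=(0,1,0),\qquad p_3=(1,1,1)/\sqrt3.$$

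Give them labels $1,0,0$ and masses $\tau^\beta$, $1-\tau^\beta-1/T$ and $1/T$. The vector $(R,0,-R)$ has zero loss. Thus $\mathcal D(\mu)\le\min\{\tau^\beta,\mu R^2\}\le\mu^\beta$.

Consider the event on which all of the following occur:

- $p_3$ is drawn exactly once, at a time in $(T/4,T/3]$;
- $p_1$ is drawn at least $T\tau^\beta/8$ times up to time $T/4$;
- $p_2$ is drawn at least $T/7$ times in $(T/3,T/2]$.

Its probability tends to $1/(12e)>1/40$.

Before $p_3$ is drawn, only draws of $p_1$ change the iterate. The function $V'(1,\cdot)$ is nonpositive and Lipschitz on $[0,1]$, and it vanishes at $1$. Since $\eta_t/R^2\le1/R^2$ is small, $f_t(p_1)$ is nondecreasing and stays in $[0,1]$. While it is below $s_0$, each draw of $p_1$ raises it by at least $\eta/(bR^2)$. As $T\tau^\beta\eta/R^2\ge A'$, it reaches $s_0$ by time $T/4$ when $A'$ is large.

When $p_3$ is drawn, we therefore have $f_t(p_3)\ge s_0R/\sqrt3$. The update gives $|f_{t+1}(p_2)|\ge c\eta R^{q-1}\ge R$.

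From then on, only draws of $p_2$ change $u=f_t(p_2)$. Such a draw at least doubles $|u|$ whenever $\eta_t|u|^{q-2}$ exceeds a constant depending on $q$. For large $A'$ this condition holds up to time $T/2$, by which time $|u|\ge2^{T/7}R$. It continues to hold afterwards, because $\eta_t\ge\eta/T^2$. □

### 4.3 Example 2: exponential loss

*Proof of Example 2.* Here $R_T=\log T$. If $\beta=1$, then $\tau_T=e/T$. If $\beta<1$, the defining equation reads $\tau_T^{-(1-\beta)/2}=\log T+\beta\log\tau_T$, so $\tau_T\asymp(\log T)^{-2/(1-\beta)}$. Substitute these values into $r_T$ and $\bar r_T$. □

## Appendix

*Proof of Proposition 1.* Suppose that the bound holds at time $t$. Put $s=f_t(x_t)$, $v=V'(y_t,s)$ and $\bar s=\max\{1,|s|\}\le B_t$. By (2.1) and the monotonicity of $\Gamma(R)/R^2$,

$$\eta_t|v|\le\eta_t\Gamma(\bar s)/\bar s\le\bar s.$$

Hence

$$\|f_{t+1}\|_K^2\le\|f_t\|_K^2+\eta_t(\bar s|v|-2sv).$$

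If $|s|\le1$, the bracket is at most $3|v|\le3\Gamma(1)$. If $|s|>1$, it is at most $3(-sv)_+$, and convexity gives $-sv\le V(y_t,0)-V(y_t,s)\le V_0$. In both cases the squared norm increases by at most $C_0\eta_t$. □

*Verification of the losses in Section 2.1.* The three profiles are

$$\Lambda(s)=(|1+s|-\varepsilon)_+^q,\qquad\Lambda(s)=(1+s)_+^q,\qquad\Lambda(s)=e^s.$$

Conditions 1 and 2 of Definition 2 follow by differentiation, with any $0<\alpha<q-2$ in the first two cases. It remains to check (2.1). For $|s|\le5$, its second inequality holds once $a$ is large enough.

For the regression loss and $|s|>5$, we have $V(y,s)\ge(|s|/2)^q\ge2$ and $V(y,0)\le1$. Thus

$$\phi_\pi(s)-\inf\phi_\pi\ge\tfrac12(|s|/2)^q,\qquad|V'(y,s)|\le q(2|s|)^{q-1}.$$

So we may take $\Gamma(R)=CR^q$.

For the classification losses, write $p_\pm=\pi(\{\pm1\})$. By symmetry we may assume $s\ge0$. For the $q$-norm support vector machine and $s>5$,

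$$\phi_\pi(s)-\phi_\pi(1)\ge\tfrac12p_-(1+s)^q,\qquad\int V'(y,s)^2d\pi=q^2p_-(1+s)^{2q-2}.$$

Again $\Gamma(R)=CR^q$ works.

For the exponential loss, put $u=p_+e^{-s}$ and $v=p_-e^s$. Then $\phi_\pi(s)-\inf\phi_\pi=(\sqrt v-\sqrt u)^2$. Since $v\le2u+2(\sqrt v-\sqrt u)^2$,

$$\int V'(y,s)^2d\pi=ue^{-s}+ve^s\le3+2e^s\big(\phi_\pi(s)-\inf\phi_\pi\big).$$

We may therefore take $\Gamma(R)=2R^2e^R$, which is at most $2\Lambda(3R)$. □
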